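# The Last Iterate of Distributed Functional Gradient Descent over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst-case error of the last iterate of distributed functional gradient descent (DFGD) for smooth convex problems on Hilbert spaces. Let $\eta$ be the constant stepsize, $L$ the smoothness constant and $\tau$ the mixing time of the network. We show that time variation of the network amplifies the error after $T$ iterations by a power of $T$ whose exponent has exact order $(\eta L\tau)^2$. Under the Polyak–Łojasiewicz condition, the limiting error obeys the same law with the condition number in place of $T$. The lower bounds hold for least squares problems. For kernel least squares with $m$ agents and small stepsize, the worst limiting error is independent of the condition number and proportional to $m$. For least squares in dimension $d$ with a fixed number of agents, the limiting error passes from order $\eta^2$ to superpolynomially large in $d$ when $\eta L\tau$ reaches order $1/\log d$.

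## I. Introduction

The distributed gradient method of Nedić and Ozdaglar [1] lets agents minimize a sum of private objectives over a network that changes with time. Yu, Shi, Yuan and Ho [2] recently developed this framework in function spaces, with kernel-based learning as a main application. For their Hilbert space algorithm DFGD they prove two kinds of guarantee. The first concerns averages over time. The second concerns the last iterate: under bounded gradients and the $\mu$-Polyak–Łojasiewicz (PŁ) condition, its error falls linearly to a level proportional to the stepsize, with a constant that tends to infinity as $\mu\to0$.

In function spaces, however, small $\mu$ is typical. A least squares functional whose Hessian is compact and of infinite rank has no PŁ constant. For an empirical risk, $\mu$ is governed by the smallest nonzero eigenvalue of a kernel matrix. We therefore ask: *how large can the error of the last iterate be when $\mu$ is small or zero, and does it matter that the network varies?*

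Existing results leave this open. For smooth convex problems over changing networks, Koloskova et al. [3] bound time averages. In the strongly convex case they also bound the final distance to the minimizer, but passing to the objective costs a factor $L/\mu$. The analyses in [4], [5] use a fixed communication matrix. The recent last-iterate results of [6] concern stochastic subgradient methods, in the regime of $T^{-1/2}$ rates for convex problems. We know of no matching last-iterate bounds in the smooth, time-varying setting.

Our contributions are the following. Write $\theta=(5\eta L\tau)^2$ and $N=1+\eta LT$. Let $R$ be the initial distance to a minimizer and $\sigma$ the size of the local gradients there.

- We prove that the worst last-iterate error is
$$LR^2N^{\theta-1}+\frac{\sigma^2}{L}\big(N^{\theta}-1\big),$$
up to absolute constants in front and in $\theta$ (Theorems 1 and 3). On a fixed symmetric positive semidefinite network, no growing factor occurs. The best constant stepsize gives the exact rate $(\log T/T^2)^{1/3}$, or $\sqrt{\log T}/T$ when $\sigma=0$.
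- For convex local functionals under the PŁ condition, the worst limiting error is $\frac{\sigma^2}{L}((L/\mu)^\theta-1)$ in the same sense (Theorems 2 and 3). For small stepsizes this has order $L\eta^2\tau^2\sigma^2\log(L/\mu)$. Bounded gradients are not needed.
- For kernel least squares, we show that the worst case over all condition numbers replaces this logarithm by the number of agents (Theorem 4). For least squares with a fixed number of agents, we locate the stepsize threshold $\eta L\tau\asymp1/\log d$ (Theorem 5).

The upper bounds of Section III combine the inexact-oracle view of [7] with the last-iterate technique of [8], [9]. That technique has given upper bounds of similar shape for shuffling methods [10], [11], and stepsize-dependent exponents for stochastic gradient descent [12]. Accumulating error in fresh coordinates is the idea of the nonsmooth lower bound in [13]. Here the objectives are fixed quadratics, and the perturbations must be produced by averaging alone. The mechanism is related to the loss of regularity for evolution equations with time-dependent forms [14]. Section V uses the Rademacher–Menshov decomposition, as in the study of triangular truncation [15].

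**Notation:** The $k$-th coordinate of $w$ is $[w]_k$. For a Hilbert space $\mathcal H$, we give $\mathcal H^m$ the norm $\|u\|^2=\frac1m\sum_i\|u_i\|^2$, and $m\times m$ matrices act on the index $i$. The matrix $\Pi$ has all entries $1/m$. The letters $c$ and $c'$ denote small and large positive absolute constants.

## II. Problem setting

Let $\mathcal H$ be a real Hilbert space. The agents minimize $J=\frac1m\sum_{i=1}^mJ_i$, which is the objective of [2] divided by $m$. From a common initial point $f_1$, DFGD iterates
$$f_{i,t+1}=\sum_{j=1}^m[P_t]_{ij}\big(f_{j,t}-\eta\nabla J_j(f_{j,t})\big).\tag{1}$$

**Assumption 1.** The matrices $P_t$ are doubly stochastic, and $\beta_k=\sup_s\|P_{s+k-1}\cdots P_s-\Pi\|$ satisfies $\sum_{k\ge1}\beta_k\le\tau$.

The uniformly strongly connected networks of [2] have finite $\tau$, by Lemma 2 there. If $\|P_t-\Pi\|\le\rho<1$ for all $t$, we may take $\tau=\rho/(1-\rho)$. In general $\beta_1\le1$ and $\beta_{j+k}\le\beta_j\beta_k$, so $(\beta_k)$ is nonincreasing.

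**Assumption 2.** Each $J_i$ is convex with $L$-Lipschitz gradient. The functional $J$ has a minimizer $f^*$ with $\|f_1-f^*\|\le R$ and $\frac1m\sum_i\|\nabla J_i(f^*)\|^2\le\sigma^2$.

Both assumptions are in force throughout. We call $J$ *$\mu$-PŁ*, where $0<\mu\le L$, if $\|\nabla J\|^2\ge2\mu(J-J(f^*))$. A *least squares problem* is one in which every $J_i$ is a nonnegative quadratic functional. We study the last-iterate error
$$\mathcal E_t=\frac1m\sum_{\ell=1}^mJ(f_{\ell,t})-J(f^*).$$

Let $\bar f_t$ be the mean of the local iterates, and put
$$v_t=(f_{i,t}-\bar f_t)_i,\quad g_t=(\nabla J_i(f_{i,t}))_i,\quad \Delta_t=J(\bar f_t)-J(f^*),\quad \delta_t=\tfrac L2\|v_t\|^2,$$
$$h=\eta L,\qquad \theta=25h^2\tau^2,\qquad N=1+hT,\qquad S=\sigma^2/(2L).$$
We always assume $0<h\le1$. Convexity and smoothness give $\Delta_t\le\mathcal E_t\le\Delta_t+\delta_t$. Unrolling (1) gives
$$v_t=-\eta\sum_{k=1}^{t-1}(P_{t-1}\cdots P_{t-k}-\Pi)\,g_{t-k}.\tag{2}$$
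The standard inequality $\frac1m\sum_i\|\nabla J_i(f)-\nabla J_i(f^*)\|^2\le2L(J(f)-J(f^*))$ yields
$$\|g_t\|\le\sigma+\sqrt{2L\Delta_t}+L\|v_t\|.\tag{3}$$

For comparison, we record what the known penalty interpretation (cf. [4]) gives on a fixed network.

**Proposition 1.** If $P_t\equiv P$ is symmetric positive semidefinite and $0<h\tau\le1/8$, then $\mathcal E_{T+1}\le R^2/(\eta T)+4\eta\tau\sigma^2$.

*Proof.* Let $\Psi(u)=\frac1{2\eta}\langle u,(P^{-1}-I)u\rangle$ on the range of $P$, and $\Psi=\infty$ elsewhere. Then $\Psi(u)\ge\|u-\Pi u\|^2/(2\eta\tau)$, and (1) is the proximal gradient method for $\Phi(u)=\frac1m\sum_iJ_i(u_i)+\Psi(u)$. That method satisfies $\Phi(u_{T+1})\le\Phi(u)+\|u_1-u\|^2/(2\eta T)$ for every $u$ [16]. Taking $u=(f^*,\dots,f^*)$ and using convexity, we get at time $T+1$
$$\Delta-\|v\|\big(\sigma+\sqrt{2L\Delta}\big)+\frac{\|v\|^2}{2\eta\tau}\le\frac{R^2}{2\eta T}.$$
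Young's inequality gives $(1-4h\tau)\Delta+\delta/(2h\tau)\le R^2/(2\eta T)+2\eta\tau\sigma^2$, and the claim follows. ∎

## III. Last-iterate upper bounds over Hilbert spaces

We first estimate the disagreement between the agents.

**Lemma 1.** If $\theta\le1$, then $3h^2\tau\sum_{k\ge1}\beta_k(1+h)^k\le0.3\,\theta$, and
$$\delta_t\le3h^2\tau\sum_{k=1}^{t-1}\beta_k\,(S+\Delta_{t-k}+\delta_{t-k}).\tag{4}$$

*Proof.* Let $B_n=\sum_{k=1}^n\beta_k(1+h)^k$ and $\beta_0=1$. Use $(1+h)^k=1+h\sum_{j=0}^{k-1}(1+h)^j$ and $\sum_{k>j}\beta_k\le\tau\beta_j$ to get $B_n\le\tau+h\tau(1+B_n)$. Since $h\le1$ and $h\tau\le1/5$, we have $B_n\le5\tau/2$, which is the first claim.

By (2) and Cauchy–Schwarz, $\|v_t\|^2\le\eta^2\tau\sum_k\beta_k\|g_{t-k}\|^2$. By (3), $\|g_s\|^2\le6L(S+\Delta_s+\delta_s)$. Together these give (4). ∎

**Proposition 2.** For every $z\in\mathcal H$,
$$J(\bar f_{t+1})\le J(z)+\frac{\|\bar f_t-z\|^2-\|\bar f_{t+1}-z\|^2}{2\eta}+\delta_t,\tag{5}$$
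$$\Delta_{t+1}\le\Delta_t+h\delta_t.\tag{6}$$

*Proof.* The affine functional $l(z)=\frac1m\sum_i[J_i(f_{i,t})+\langle g_{i,t},z-f_{i,t}\rangle]$ satisfies
$$l(z)\le J(z)\le l(z)+\tfrac1{2\eta}\|z-\bar f_t\|^2+\delta_t.$$
The right side is a quadratic with Hessian $I/\eta$, minimized at $\bar f_{t+1}=\bar f_t-\eta\bar g_t$, where $\bar g_t$ is the mean of $g_t$. This proves (5). Smoothness gives $\Delta_{t+1}\le\Delta_t+\frac\eta2\|\bar g_t-\nabla J(\bar f_t)\|^2$, and the last norm is at most $L\|v_t\|$. This proves (6). ∎

We now combine these inequalities with weights that vary slowly enough for Lemma 1 to apply. Let $\nu=\infty$, or alternatively $\nu=\lceil1/(\eta\mu)\rceil$ if $J$ is $\mu$-PŁ. For $1\le s\le T$ define
$$n_s=\min\{T-s+1,\nu\}+\frac1h,\qquad a_T=1,\qquad a_{s-1}=\frac{n_s+\theta}{n_s+1}\,a_s.$$
Induction on $j\le\min\{T,\nu\}$ shows that
$$a_{T-j}\Big(j+1+\frac1h\Big)=n_T\Gamma_j,\qquad\theta\sum_{s=T-j+1}^Ta_s=n_T(\Gamma_j-1),\tag{7}$$
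where $\Gamma_j=\prod_{l=1}^j\big(1+\frac{\theta}{l+1/h}\big)\le(1+hj)^\theta$.

**Proposition 3.** If $\theta\le1$, then
$$n_T\Delta_{T+1}\le\frac{3a_1R^2}{2\eta}+\theta S\sum_{t=1}^Ta_t.$$

*Proof.* Summing (5) with $z=\bar f_s$ gives $\sum_{t=s}^T(\Delta_{t+1}-\delta_t)\le(T-s+1)\Delta_s$. A convex $\mu$-PŁ functional satisfies $\operatorname{dist}(f,\arg\min J)^2\le2(J(f)-J(f^*))/\mu$ [17]. In that case, taking for $z$ the minimizer nearest to $\bar f_s$ bounds the same sum by $\Delta_s/(\eta\mu)$. Adding $1/h$ times the sum of (6), we obtain
$$n_T\Delta_{T+1}+\sum_{t=s+1}^T\Delta_t\le n_s\Delta_s+2\sum_{t=s}^T\delta_t.\tag{8}$$
For $s=1$ we instead use $z=f^*$ and $\Delta_1\le LR^2/2$. This gives (8) with $R^2/\eta$ in place of $n_1\Delta_1$.

Since $1\le a_s/a_{s-1}\le1+h$, Lemma 1 gives $\sum_ta_t\delta_t\le0.3\,\theta\sum_ta_t(S+\Delta_t+\delta_t)$. Hence
$$2\sum_{t=1}^Ta_t\delta_t\le\theta\sum_{t=1}^Ta_t(S+\Delta_t).$$
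Multiply (8) by $a_1$ for $s=1$ and by $a_s-a_{s-1}$ for $s\ge2$, add, and insert the last estimate. The terms $\Delta_2,\dots,\Delta_T$ cancel, because $(a_s-a_{s-1})n_s+\theta a_s=a_{s-1}$. Finally, $\theta\Delta_1\le R^2/(2\eta)$. ∎

**Theorem 1.** If $\eta L\tau\le1/5$, then for every $T\ge1$,
$$\mathcal E_{T+1}\le3LR^2N^{\theta-1}+\frac{\sigma^2}{2L}\big((2N)^\theta-1\big).$$

*Proof.* Put $N_t=1+h(t-1)$ and $\Phi_t=\frac32LR^2N_t^{\theta-1}+SN_t^\theta$. Proposition 3 and (7), with $\nu=\infty$, show that $S+\Delta_t\le\Phi_t$ for $t\ge2$. This also holds for $t=1$. Since $\Phi_{t-k}\le(1+h)^k\Phi_t$, Lemma 1 and induction give $\delta_t\le\frac\theta2\Phi_t$. Thus $S+\mathcal E_t\le(1+\theta/2)\Phi_t\le2^\theta\Phi_t$. ∎

**Theorem 2.** If $J$ is $\mu$-PŁ and $\eta L\tau\le1/8$, then
$$\limsup_{t\to\infty}\mathcal E_t\le\frac{\sigma^2}{2L}\Big(\big(15L/\mu\big)^\theta-1\Big).$$

*Proof.* Take $\nu=\lceil1/(\eta\mu)\rceil$ and $T>\nu$. As $s$ decreases from $T-\nu$, the weights $a_s$ decay geometrically with ratio $1-\frac{1-\theta}{\nu+1+1/h}$. Hence $a_1\to0$ as $T\to\infty$, and (7) gives $\theta\sum_sa_s\le n_T\big(\frac{\Gamma_\nu}{1-\theta}-1\big)$. By Proposition 3,
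$$\limsup_t\,(S+\Delta_t)\le\frac{S\,(3L/\mu)^\theta}{1-\theta}.$$
Since $3h^2\tau^2=0.12\,\theta$, inequality (4) shows that $\delta_t$ is bounded and that $\limsup(S+\Delta_t+\delta_t)\le\limsup(S+\Delta_t)/(1-0.12\,\theta)$. To finish, use $1/(1-x)\le4^x$ on $[0,1/2]$ and $4^{1.12}<5$. ∎

## IV. Matching lower bounds for least squares problems

The idea of the lower bounds is as follows. Each communication matrix perturbs the effective objective by a relative amount $\eta\tau$. Directions of different curvature relax on different time scales, so each can retain the effect of a different matrix. These effects then feed one another.

Multiplying the $J_i$ by a constant and dividing $\eta$ by it leaves the iterates unchanged. A dilation of a quadratic problem scales $R$ and $\sigma$ linearly and the error quadratically. In the constructions we may therefore take $L=2$ and convenient values of $R$ and $\sigma$. Assume $0<h\tau\le1$, and set
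$$\rho=\frac{\tau}{1+\tau},\qquad\epsilon=\frac{\eta\tau}{1+\eta\tau},\qquad\text{so that}\quad\frac{\eta\tau}2\le\epsilon\le\frac12.$$

Let $W=\mathbb R^{K+1}$ have basis $e_0,\dots,e_K$, and let $Z$ be a Euclidean space. Let $C=(C_i)_i:W\to Z^m$ be linear with $\|C\|\le1$ and $\sum_iC_i=0$. Let $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_K)$ with $0\le\lambda_k\le\kappa\le1/(m+1)$, and let $b\in W$. For $f=(y,z)\in W\oplus Z$, put $w=w(f)=b+\Lambda^{1/2}y$ and
$$J_i(f)=\tfrac12\|z+C_iw\|^2+\tfrac12\langle(I-C^*C)w,w\rangle.\tag{9}$$
Since $\|C_i\|^2\le m$, each $J_i$ is $2$-smooth. Moreover $J=\frac12\|z\|^2+\frac12\|w\|^2$. We use two versions, both with $f^*=0$ and $w(f_1)=e_0$.

- **Type A:** $\lambda_0=0$, $b=e_0$ and $f_1=0$. Here $\nabla J_i(0)=(\Lambda^{1/2}(C_i^*C_i-C^*C)e_0,\,C_ie_0)$, whose mean square is at most $\kappa m+1$. We may take $R=0$ and $\sigma^2=2$.
- **Type B:** $\lambda_0>0$, $b=0$ and $f_1=(\lambda_0^{-1/2}e_0,0)$. Here $\sigma=0$ and $R^2=1/\lambda_0$.

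The next lemma reduces DFGD to a recursion on $W$.

**Lemma 2.** Let $P_t=\Pi+\rho E_t$, where $E_t$ is an orthogonal projection with $E_t\Pi=0$. Suppose that $E_1,\dots,E_T$ consists of at most $K$ constant runs. Define
$$w_1=e_0,\qquad w_{t+1}=(I-\eta\Lambda M_t)w_t,\qquad M_t=I-\epsilon\,C^*E_tC.\tag{10}$$
Then $\|w_t\|\le2^{K/2}$ for $t\le T+1$, and
$$\|w(\bar f_{T+1})-w_{T+1}\|\le\eta\tau\sqrt\kappa\,2^{K/2}\,(6K+9m\eta\kappa T).$$

*Proof.* During a run with $M_t=M$, the vector $M^{1/2}w_t$ is multiplied by the contraction $I-\eta M^{1/2}\Lambda M^{1/2}$. Since $I/2\preceq M\preceq I$, the first claim follows.

Fix $E$ and $y$, and let $w=b+\Lambda^{1/2}y$ and $\zeta=-\epsilon ECw$. Put $G_i=\nabla J_i(y,\zeta_i)$. Then $G_i=(\Lambda^{1/2}\gamma_i,r_i)$, where
$$r=(I-\epsilon E)Cw,\qquad\gamma_i=C_i^*r_i+(I-C^*C)w.$$
Thus $G$ is linear in $w$, with $\|\gamma\|\le2\sqrt m\|w\|$ and $\|G\|\le3\|w\|$. Its mean over the agents is $(\Lambda^{1/2}Mw,0)$.

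Define $V=-\eta\tau EG$ and the comparison state $U(y)=((y,0)+V_i)_i$. Since $\rho(1+\tau)=\tau$,
$$(\Pi+\rho E)(U(y)-\eta G)=((y^+,0)+V_i)_i,\qquad y^+=y-\eta\Lambda^{1/2}Mw.$$
The passage from $y$ to $y^+$ is one step of (10).

The $z$-part of $V$ is $-\eta\tau(1-\epsilon)ECw=\zeta$. Its $y$-part has norm at most $2\eta\tau\sqrt{\kappa m}\|w\|$. Each $\nabla J_i$ is Lipschitz in $y$ with constant $\sqrt{\kappa m}+\kappa(m+1)\le3\sqrt{\kappa m}$. So the vector of gradients at $U(y)$ differs from $G$ by at most $6\eta\tau\kappa m\|w\|$. Replacing $y$ by $y^+$ changes $V$ by at most $3\eta^2\tau\kappa\|w\|$. Consequently, one DFGD step maps $U(y)$ to within $9\eta^2\tau\kappa m\|w\|$ of $U(y^+)$.

The initial state is within $3\eta\tau$ of its comparison state, and a change of $E$ moves the comparison state by at most $6\eta\tau\|w\|$. DFGD steps are nonexpansive on $\mathcal H^m$, so these errors add. Finally, $U(y)$ has mean $(y,0)$, and $w(\cdot)$ is $\sqrt\kappa$-Lipschitz. ∎

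We now choose the data and the network so that (10) grows.

**Proposition 4.** Let $K\ge1$ and $hT\ge2^{6K+27}$. Put $n_*=(48/\epsilon)^2$ and $\Xi=4^{K/(3n_*)}$. There is a network with $m\le8\min\{K,n_*\}$ agents, and there are two problems on it of dimension at most $2K+2$, with the following properties.

1. The first is of Type A, is $1/(hT)$-PŁ, and has $\Delta_{T+1}\ge(\Xi-1)/16$.
2. The second is of Type B with $R^2=hT$, and has $\Delta_{T+1}\ge\Xi/32$.

*Proof.* *The matrices.* Let $n=2^r-1$ be the smallest number of this form with $n\ge\min\{K,n_*\}$. Then $n\le3\min\{K,n_*\}$. The agents are the $m=2n+2$ pairs $(s,x)\in\{\pm1\}\times\mathbb F_2^r$.

Let $\chi_0=1,\chi_1,\dots,\chi_n$ be the characters of $\mathbb F_2^r$. The functions $\phi_j(s,x)=s\chi_j(x)$ are orthonormal and have mean zero. Let $\pi_j$ be the permutation matrix of the involution $(s,x)\mapsto(s\chi_j(x),x)$. It permutes $\phi_0,\dots,\phi_n$ and sends $\phi_0$ to $\phi_j$. Put
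$$E^{(j)}=\tfrac12(I+\pi_j)-\Pi,\qquad P^{(j)}=\Pi+\rho E^{(j)}=(1-\rho)\Pi+\tfrac\rho2(I+\pi_j).$$
Each $P^{(j)}$ is doubly stochastic, symmetric and positive semidefinite, with positive entries. Since $\|P^{(j)}-\Pi\|\le\rho$, any sequence of these matrices satisfies Assumption 1.

*The data.* Write $k\in\{1,\dots,K\}$ as $k=(p-1)n+j$ with $1\le j\le n$, and say that $k$ lies in block $p$. With orthonormal $z_0,\dots,z_{\lceil K/n\rceil}$ spanning $Z$, set
$$Ce_0=\tfrac1{\sqrt2}\,\phi_0\otimes z_0,\qquad Ce_k=\tfrac1{\sqrt2}\big(\phi_j\otimes z_{p-1}+n^{-1/2}\phi_0\otimes z_p\big).$$
Then
$$\|Cw\|^2=\tfrac12\|w\|^2+\tfrac1{2n}\sum_{p\ge1}\Big(\sum_{k\in\text{block }p}[w]_k\Big)^2\le\|w\|^2.$$
All entries of $C^*E^{(j)}C$ are nonnegative. In row $k=(p-1)n+j$, the entry in column $0$ is at least $1/4$ if $p=1$. If $p\ge2$, the entries in the columns of block $p-1$ are at least $1/(4\sqrt n)$.

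*The schedule.* For $1\le k\le K$ let $T_k=2^{K-k}\lfloor T/2^K\rfloor$ and $\lambda_k=1/(2\eta T_k)$. For Type B let $\lambda_0=1/(2\eta T)$. Stage $k=(p-1)n+j$ uses $P^{(j)}$ for $T_k$ steps, except that stage 1 is lengthened to make the total $T$. We may take $\kappa=2^K/(\eta T)$, which is at most $1/(m+1)$. The Type A problem has PŁ constant $\lambda_1\ge1/(hT)$.

*Growth.* The recursion (10) preserves nonnegativity, and $[w_t]_0\ge1/2$ throughout. Its $k$-th coordinate reads
$$[w_{t+1}]_k=\Big(1-\frac1{2T_k}\Big)[w_t]_k+\frac{\epsilon}{2T_k}[C^*E_tCw_t]_k.$$
Suppose $\epsilon[C^*E_tCw_t]_k\ge a$ during stage $k$. At the end of that stage, $[w_t]_k\ge(1-e^{-1/2})a\ge a/3$. Fewer than $T_k$ steps remain, so $[w_t]_k\ge a/6$ from then on.

Hence each coordinate of block 1 stays above $\epsilon/48$ after its stage. From one block to the next, this lower bound is multiplied by $\epsilon\sqrt n/24$. If there is more than one block, then $n\ge n_*$ and the factor is at least $2$. Therefore
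$$\sum_{k=1}^K[w_{T+1}]_k^2\ge\frac1{n_*}\sum_{k=1}^K4^{\lceil k/n\rceil-1}\ge\frac1{4n_*}\int_0^K4^{x/(3n_*)}\,dx\ge\frac{\Xi-1}2.$$

*Return to DFGD.* Using $m\le8K$ and $K\le2^{K-1}$, the error in Lemma 2 is at most $75\,\epsilon\,8^K(\eta T)^{-1/2}\le\epsilon/96$. This is at most half of $[w_{T+1}]_1$. So $\Delta_{T+1}\ge\frac18\sum_{k\ge1}[w_{T+1}]_k^2$ for Type A, and $\Delta_{T+1}\ge\frac18\|w_{T+1}\|^2$ for Type B. ∎

**Theorem 3.** Let $L,\eta,\tau>0$ satisfy $\eta L\le1$ and $\eta L\tau\le1$, and let $R,\sigma\ge0$.

(a) If $\eta LT\ge2^{33}$, there are a least squares problem of dimension at most $c'\log N$ and a network such that
$$\mathcal E_{T+1}\ge c\Big[LR^2N^{c\theta-1}+\frac{\sigma^2}L\big(N^{c\theta}-1\big)\Big].$$

(b) If $L/\mu\ge2^{35}$, there are a $\mu$-PŁ least squares problem and a network such that, starting from $f_1=f^*$,
$$\limsup_{t\to\infty}\mathcal E_t\ge c\,\frac{\sigma^2}L\Big((L/\mu)^{c\theta}-1\Big).$$

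In both cases $m\le c'/\theta$, and every $P_t$ is symmetric positive semidefinite with positive entries.

*Proof.* We have $\Xi\ge e^{c\theta K}$. For (a), take the largest $K$ allowed in Proposition 4, so that $K\asymp\log N$. Dilate the two problems to match $\sigma$ and $R$, and form their direct sum.

For (b), take the largest $K$ with $2^{6K+29}\le L/\mu$, and let $T=\lceil2^{6K+27}/h\rceil$. The Type A problem is then $\mu$-PŁ. Repeat its schedule infinitely often, with runs of $P_t=\Pi$ in between. During such a run, DFGD becomes centralized gradient descent and all agents tend to $0$, since the coordinate $[y]_0$ never moves. If these runs are long enough, the states at the start of the repetitions tend to $0$. By continuity, $\limsup\Delta_t\ge(\Xi-1)/16$. ∎

When $h\tau\le1/8$, Proposition 1 applies to each matrix used above. The growth is therefore caused by switching alone.

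**Corollary 1.** Fix $L,\tau,R>0$ and $\sigma\ge0$. As $T\to\infty$, the worst-case value of $\mathcal E_{T+1}$ under the best stepsize $\eta\in(0,1/L]$ has exact order
$$\frac{LR^2\tau\sqrt{\log T}}{T}\quad\text{if }\sigma=0,\qquad\Big(\frac{L\tau^2\sigma^2R^4\log T}{T^2}\Big)^{1/3}\quad\text{if }\sigma>0.$$

*Proof.* For the upper bounds, apply Theorem 1 with $\eta=1/(5L\tau\sqrt{\log T})$ and with $\eta^3=R^2/(L\tau^2\sigma^2T\log T)$, respectively.

For the lower bounds, first let $hT\le\sqrt T$. Identical scalar quadratics of curvature $L/(2N)$ give an error of at least $LR^2/(16N)$, which exceeds both rates. If $h\tau>1$, Theorem 3(a) with $1/h$ in place of $\tau$ also exceeds the relevant rate. In the remaining case, Theorem 3(a) gives
$$\mathcal E_{T+1}\ge c\Big[\frac{R^2}{\eta T}\,e^{ch^2\tau^2\log T}+L\eta^2\tau^2\sigma^2\log T\Big],$$
and we minimize over $\eta$. ∎

## V. Typical scenarios

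We now study two classes of least squares problems whose limiting error is bounded independently of $\mu$. Write $\nabla J_i(f)=\xi_i+A_i(f-f^*)$ and $A=\frac1m\sum_iA_i$, and assume that $A$ has finite trace.

By linearity, runs from two initial points differ by a run of a problem with $\sigma=0$. If $h\tau\le1/8$, the error of that run tends to zero by Theorem 1. So $\limsup\mathcal E_t$ does not depend on $f_1$, and we take $f_1=f^*$.

Let $A^{-1/2}$ denote the pseudo-inverse of $A^{1/2}$. Since $A_i\preceq mA$, the operator $A_i^{1/2}A^{-1/2}$ extends to one of norm at most $\sqrt m$. Hence $B_i=A_iA^{-1/2}$ satisfies $\|B_i\|^2\le mL$ and $\|B_i\|_{\rm HS}^2\le m\operatorname{tr}A_i$. For $x_t=A^{1/2}(\bar f_t-f^*)$ we have $\Delta_t=\frac12\|x_t\|^2$ and
$$x_{t+1}=(I-\eta A)x_t-\eta Au_t,\qquad u_t=\frac1m\sum_iB_i^*v_{i,t},\qquad g_{i,t}=\xi_i+B_ix_t+A_iv_{i,t}.\tag{11}$$

### A. Least squares over reproducing kernel Hilbert spaces

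The algorithm LS-KB-DFGD of [2] is (1) on the space $H_{\mathcal K}$ of a Mercer kernel $\mathcal K$, with $J_i$ equal to half the empirical squared loss of agent $i$. If $\mathcal K\le L$ on the diagonal, then $\operatorname{tr}A_i\le L$.

**Theorem 4.** Let $D\ge1$ satisfy $D\ge\min\{\dim\mathcal H,\ m\operatorname{tr}A/L\}$. If $\eta L\tau\sqrt D\le1/8$, then
$$\limsup_{t\to\infty}\mathcal E_t\le2DL\eta^2\tau^2\sigma^2.$$
For LS-KB-DFGD we may take $D=m$. For every power of two $m\ge4$, the resulting bound is attained up to an absolute constant.

*Proof.* Let $(e_j)$ be orthonormal eigenvectors of $A$ spanning $(\ker A)^\perp$, and put $b_j=(B_ie_j)_i\in\mathcal H^m$. From $A_i^2\preceq LA_i$ we get $\|b_j\|^2\le L$. The Hilbert–Schmidt bound gives $\sum_j\|b_j\|^2\le m\operatorname{tr}A$. Thus $\sum_j\|b_j\|^2\le LD$.

Let $V=\max_{t\le T}\|v_t\|$. By (11), $|\langle x_t,e_j\rangle|\le\|b_j\|V$ for $t\le T$, so $\|x_t\|^2\le LDV^2$. Now (2) and (3) give $V\le\eta\tau(\sigma+2L\sqrt D\,V)$, and hence $V\le\frac43\eta\tau\sigma$. The upper bound follows from $\mathcal E_T\le LDV^2$.

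For sharpness, take $K=m/2-1$ in Proposition 4. The stepsize condition gives $K\le n_*$, so there are exactly $m$ agents, one block, and $\dim Z=2$. Each Hessian in (9) then has trace at most $2+(m+1)\operatorname{tr}\Lambda\le4$. Scale the Type A problem to have smoothness constant $L/2$, so that $\operatorname{tr}A_i\le L$.

If $A_i$ has eigenpairs $(\alpha_l,\psi_l)$, give agent $i$ the inputs $\sum_l\pm\sqrt{\alpha_l}\,\psi_l$, with all choices of signs. Label each input by its inner product with a fixed minimizer of $J_i$. For the linear kernel, half the empirical squared loss equals $J_i$ up to an additive constant, and every input has squared norm at most $L$. Repeating the schedule as in Theorem 3(b) gives $\limsup\mathcal E_t\ge c\theta K\sigma^2/L$, which has the required order. ∎

### B. Least squares with few agents

Theorem 4 covers stepsizes with $\eta L\tau\lesssim d^{-1/2}$ in dimension $d$. For a fixed number of agents the true threshold is much larger. To show this, we measure whole trajectories, read backward in time.

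For a real sequence $\phi=(\phi(s))_{s\ge0}$, let
$$\|\phi\|_X^2=\sup_{n\ge1}\frac1n\sum_{s<n}\phi(s)^2.$$
For a sequence $u$ in $\mathcal H=\mathbb R^d$, let $\|u\|_*$ be the infimum of $\sum_l\|b_l\|\|\phi_l\|_X$ over finite representations $u=\sum_lb_l\phi_l$ with $b_l\in\mathcal H$. Then $\|u(0)\|\le\|u\|_*$. Bounded operators on $\mathcal H$ or on $X$ act on such sequences with no increase of operator norm.

**Lemma 3.** The operator $(\mathcal Su)(s)=\sum_{k\ge0}\eta A(I-\eta A)^ku(s+k)$ satisfies
$$\|(\mathcal Su)(0)\|\le\|u\|_*,\qquad\|\mathcal Su\|_*\le c'\log(2d)\,\|u\|_*.$$

*Proof.* It suffices to take $u=b\phi$ with $\|b\|=\|\phi\|_X=1$. Diagonalize $\eta A$, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_d\le1$. Then $\mathcal Su=\sum_j[b]_je_j\varphi_j$, where
$$\varphi_j(s)=\sum_{k\ge0}\lambda_j(1-\lambda_j)^k\phi(s+k).$$
These weights are nonincreasing and have sum at most one. So $|\varphi_j(0)|$ is bounded by the supremum of the Cesàro means of $|\phi|$, and hence by $1$. This proves the first claim.

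Next, suppose that $\psi_0=0,\psi_1,\dots,\psi_d\in X$ satisfy
$$\Big\|\sum_j\varepsilon_j(\psi_j-\psi_{j-1})\Big\|_X\le c'\qquad\text{for all }\varepsilon_j\in\{0,\pm1\}.\tag{12}$$
We claim that $\|\sum_j[b]_je_j\psi_j\|_*\le c'(1+\log_2d)\|b\|$ for every $b$. Split each set $\{1,\dots,j\}$ into dyadic intervals of distinct lengths. For such an interval $I$, let $b_I$ be the restriction of $b$ to the indices $j$ that use $I$, and let $\psi_I=\sum_{l\in I}(\psi_l-\psi_{l-1})$. For intervals of one length, the $b_I$ have disjoint supports, and with independent random signs
$$\sum_Ib_I\psi_I=\mathbb E\Big(\sum_I\varepsilon_Ib_I\Big)\Big(\sum_I\varepsilon_I\psi_I\Big).$$
This has norm at most $c'\|b\|$. Summing over the lengths proves the claim.

Write $\varphi_j(s)=\varphi_j(0)(1-\lambda_j)^s+\psi_j(s)$. The sequences $(1-\lambda_j)^s$ are monotone in $j$ with values in $[0,1]$, so they satisfy (12). The factors $\varphi_j(0)$ can be absorbed into $b$. It remains to verify (12) for the remainders $\psi_j$.

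The signed sum in (12) equals $\sum_{r\ge0}[a(r-s)-a(r+s)]\phi(r)$. Here $a(k)=0$ for $k<0$ and, with $\lambda_0=0$,
$$a(k)=\sum_j\varepsilon_j\big[\lambda_j(1-\lambda_j)^k-\lambda_{j-1}(1-\lambda_{j-1})^k\big]\qquad(k\ge0).$$
Bounding signed increments by the total variation in $\lambda\in[0,1]$ gives, for $k\ge0$ and complex $|z|<1$,
$$|a(k)|\le\frac2{k+1},\qquad|a(k)-a(k+1)|\le\frac8{(k+2)^2},$$
$$\Big|\sum_ka(k)z^k\Big|\le\int_0^1\frac{|1-z|\,d\lambda}{|\lambda+(1-\lambda)(1-z)|^2}\le\int_0^1\frac{2|1-z|\,d\lambda}{(\lambda+(1-\lambda)|1-z|)^2}=2.$$
By Parseval's identity and Hilbert's inequality, the matrix $a(r-s)-a(r+s)$ has norm at most $2+2\pi$ on $\ell^2$. On a window $s<n$, the terms with $r<2n$ therefore have root mean square at most $\sqrt2(2+2\pi)$. For $r\ge2n$, the entries are at most $64n/r^2$ in absolute value, and summing over dyadic ranges gives $\sum_{r\ge2n}n|\phi(r)|/r^2\le2$. This proves (12). ∎

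**Theorem 5.** Consider least squares problems of dimension at most $d$.

(a) If $\eta L\tau\,m^2\log(2d)\le c$, then on every network
$$\limsup_{t\to\infty}\mathcal E_t\le6m^3L\eta^2\tau^2\sigma^2.$$

(b) If $\eta L\tau\le1$ and $\eta L\tau\log d\ge c'$, there are a problem with two agents and a network using two matrices with positive entries such that
$$\limsup_{t\to\infty}\mathcal E_t\ge e^{\sqrt d}\,\sigma^2/L.$$

*Proof.* (a) Fix $T$ and write $u(s)=u_{T-s}$, extended by zero for $s\ge T$. Do the same for $x$, $v_i$ and $g_i$.

The averaging operator $(\mathcal A_l\phi)(s)=\frac1l\sum_{k=1}^l\phi(s+k)$ has norm at most $\sqrt2$ on $X$, since
$$\frac1n\sum_{s<n}(\mathcal A_l\phi)(s)^2\le\frac{\min\{n,l\}}{nl}\sum_{r<n+l}\phi(r)^2\le2\|\phi\|_X^2.$$
As $(\beta_k)$ is nonincreasing, $\sum_k\beta_k|\phi(s+k)|$ is a nonnegative combination of the $\mathcal A_l|\phi|$ with total weight at most $\tau$. The matrix entries in the $k$-th term of (2) are at most $\beta_k$ in absolute value. Hence $V=\max_i\|v_i\|_*$ satisfies
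$$V\le\sqrt2\,\eta\tau\sum_j\|g_j\|_*\le\sqrt2\,m\eta\tau\big(\sigma+\sqrt{mL}\,\|x\|_*+LV\big).$$
By (11), $x=-\mathcal S\mathcal A_1u$ and $\|u\|_*\le\sqrt{mL}\,V$. Lemma 3 gives $\|x\|_*\le c'\log(2d)\sqrt{mL}\,V$. For $c$ small enough, it follows that $V\le2m\eta\tau\sigma$. The first bound of Lemma 3 gives $\|x_T\|^2\le2mLV^2$. Thus $\mathcal E_T\le(m+\frac12)LV^2$, which proves (a).

(b) We use the normalization of Section IV, with $K=\lfloor d/2\rfloor-1$ and $Z=W$. Put $\alpha=\pi^{-1}\log(1+\eta\tau)$. Let $F$ be the matrix of multiplication by $\exp(\alpha\arctan z)$ on power series modulo $z^{K+1}$. It is real and lower triangular with unit diagonal.

Since $|\operatorname{Re}\arctan z|<\pi/4$ in the unit disc, $\|F^{\pm1}\|\le e^{\pi\alpha/4}$. Therefore $M=e^{-\pi\alpha/2}F^\top F$ satisfies $(1-\epsilon)I\preceq M\preceq I$. Take the Type A problem with $C_1=-C_2=((I-M)/\epsilon)^{1/2}$. In (10), $E_t=I-\Pi$ gives $M_t=M$, and $E_t=0$ gives $M_t=I$.

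For a large number $q$, let $\lambda_k=\kappa q^{2(k-K)}$ for $1\le k\le K$. Stage $k$ lasts $\lceil q/(\eta\lambda_k)\rceil$ steps. It uses $M_t=M$ for even $k$ and $M_t=I$ for odd $k$.

Within a stage, $\|\Lambda^{1/2}M_tw_t\|$ is nonincreasing, and $\langle M_tw_t,w_t\rangle$ drops by at least $\eta\|\Lambda^{1/2}M_tw_t\|^2$ per step. At the end of stage $k$ we thus have
$$\sum_{l\ge k}[M_tw]_l^2\le2^K/q.$$
Each coordinate with index below $k$ moves by at most $2^{K/2+1}/q$ during that stage.

Let $q\to\infty$. At the end of an odd stage, $[w]_k\to0$. At the end of an even stage, $[Fw]_k\to0$, because $F^\top$ is upper triangular and invertible. Both relations involve only coordinates $0,\dots,k$, so they persist through the later stages. Uniformly in $\kappa$, the final vector converges to the unique $w$ with
$$[w]_0=1,\qquad[w]_k=0\ \ (k\text{ odd}),\qquad[Fw]_k=0\ \ (k\ge2\text{ even}).$$
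Taking even parts of power series shows that $[w]_k$ is the $k$-th Taylor coefficient of $1/\cosh(\alpha\arctan z)$.

Substituting $iz$ for $z$, we see that $|[w]_k|$ is the $k$-th coefficient of $\sec(\alpha\operatorname{artanh}z)$. By the product formula for the cosine, this series dominates $\sum_n(\frac{2\alpha}{\pi}\operatorname{artanh}z)^{2n}$ coefficientwise. The coefficients of $\operatorname{artanh}z$ up to degree $l$ have sum at least $\frac12\log l$. For $l=\lfloor K^{1/3}\rfloor$ and $n=\lfloor K^{2/3}/2\rfloor$ we have $2nl\le K$, so
$$\sum_{k=1}^K|[w]_k|\ge\Big(\frac\alpha\pi\log l\Big)^{2n}\ge e^{2n}.$$
The last step uses $\alpha\ge h\tau/(4\pi)$ and $h\tau\log d\ge c'$. These hypotheses also force $d\ge e^{c'}$, so $\sum_{k\ge1}[w]_k^2\ge e^{4n}/K\ge4e^{\sqrt d}$.

Fix $q$ large and then let $\kappa\to0$. The quantity $\eta\kappa T$ stays bounded, so the error in Lemma 2 tends to zero. We obtain $\Delta_{T+1}\ge e^{\sqrt d}$, while $\sigma^2/L=1$. Repeating the schedule as in Theorem 3(b) completes the proof. ∎

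## VI. Conclusion

In this paper, we have shown that time variation of the network changes the behavior of the last iterate of DFGD. Its worst-case error is governed by a power of the horizon, or of the condition number, with exponent of order $(\eta L\tau)^2$. For kernel least squares with small stepsize, the loss is capped by the number of agents, and this cap is attained. With a fixed number of agents, the stepsize threshold for least squares has order $1/(L\tau\log d)$. We have not determined the absolute constant in the exponent, the optimal dependence on $m$ in Theorem 5, or the exponent for nonquadratic problems with a fixed number of agents.

## References

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[2] Z. Yu, Z. Shi, D. Yuan, and D. W. C. Ho, "Generic frameworks for distributed functional optimization and learning over time-varying networks," arXiv:2509.17554, 2025.

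[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[4] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, 2016.

[5] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[6] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992, 2026.

[7] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Fast distributed gradient methods," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[8] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[9] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

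[10] Z. Liu and Z. Zhou, "On the last-iterate convergence of shuffling gradient methods," *ICML*, 2024.

[11] X. Cai and J. Diakonikolas, "Last iterate convergence of incremental methods and applications in continual learning," arXiv preprint, 2024.

[12] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv preprint, 2025.

[13] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," *COLT*, 2019.

[14] S. Fackler, "J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms," arXiv:1601.08012, 2016.

[15] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[16] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

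[17] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, "From error bounds to the complexity of first-order descent methods for convex functions," *Math. Program.*, vol. 165, 2017.
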